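\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{The Downlink Complexity of Federated Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated submodular maximization, a server chooses $r$ out of $n$ elements to maximize the average of submodular functions held by $N$ clients. Known algorithms shorten the clients' messages, but send the current solution to every participant. We ask how much of this broadcast is needed when rounds and computation are free. For Maximum Coverage and Facility Location with $b$ bits of upload per client, any fixed approximation ratio below $1-1/\ee$, with additive error $1/n$, costs
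\[
\Theta\Big(\frac{r}{\log N}\log\frac{n}{rb}\Big)
\]
bits of download per client. This holds when $N$ is at least a fixed polynomial in $n$, and $r$ and $n/(rb)$ are at least a fixed power of $\log N$. For polynomial populations of this size, the optimal total communication per client is $\tilde\Theta(\min\{r,n/r\})$. The lower bound extends to uploads of any length that are differentially private, either locally or through noisy secure aggregation. Finally, for general monotone submodular clients, the $O(r\log(n/r))$-bit broadcast of the greedy algorithm is optimal. Here $r$ and $n/r$ must exceed a constant, and $N\ge n^2$ and $b$ may be as large as $(n/r)^{\Omega(r)}$.
\end{abstract}

\section{Introduction}

A set function $f:2^E\to\mathbb{R}$ is \emph{submodular} if the marginal value $f(e\mid S)=f(S\cup\{e\})-f(S)$ of an element $e\notin S$ can only decrease as $S$ grows. In summarization, recommendation and public project selection, the objective is \emph{decomposable}: it is an average of many such functions, one for each user. When the users keep their data, the objective must be optimized by exchanging messages with them. The following examples show the cost that we study.

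\begin{example}[Maximum Coverage and Facility Location]
In \texttt{Maximum Coverage}, client $i$ holds a set $A_i\subseteq E$, and $f_i(S)=\one[S\cap A_i\neq\emptyset]$. In \texttt{Facility Location}, it holds scores $c(i,e)\in[0,1]$, and $f_i(S)=\max_{e\in S}c(i,e)$. The first problem is a special case of the second.
\end{example}

\begin{example}[Two ways to pay]
To run the greedy algorithm for coverage, the server can send its current set to a sample of clients. Each of them downloads about $r\log(n/r)$ bits and uploads one. Alternatively, the clients can upload their sets and download nothing. A client with many more than $n/r$ elements is covered by a random solution, so about $(n/r)\log n$ bits suffice. One might hope that a large population can share the work, so that no client pays either price.
\end{example}

\noindent{\bf Federated submodular maximization.}
Rafiey \cite{Raf} introduced the problem under a matroid constraint of rank $r$. In his \texttt{Federated Continuous Greedy} algorithm, a participant uploads $\tilde O(r)$ bits per round and receives the current fractional solution. In his discrete algorithm, which is applied to the two problems above, every client receives the current set. He leaves open a lower bound on the bit complexity, and the combination of secure aggregation with differential privacy. We prove lower bounds for both settings, already for a uniform matroid.

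\medskip
\noindent{\bf Problem definition and setting.}
The ground set $E$ has $n\ge2$ elements. Client $i\in[N]$ holds a monotone submodular function $f_i:2^E\to[0,1]$ with $f_i(\emptyset)=0$. The server wants to solve
\[
\OPT=\max_{|S|\le r}\Big\{F(S)=\frac1N\sum_{i=1}^N f_i(S)\Big\}.
\]
It holds a separate conversation with each client and interleaves these conversations as it likes. A conversation starts with a possibly empty message from the client. It continues with any number of \emph{exchanges}, each a nonempty message from the server followed by a nonempty reply. A client sees only its own function and identity, its conversation, its private coins and free public coins. Computation is unrestricted. Round numbers, if used, are part of the messages.

\medskip
\noindent{\bf Constraints.}
We measure a protocol in three ways.

\noindent 1. \underline{Communication}: The \emph{downlink} $B$ is the largest total number of bits that a client can receive. The \emph{uplink} $b$ is the largest total number that a client can send. A broadcast is charged to each recipient. Our lower bounds let the server read individual replies, so they also apply to secure aggregation.

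\noindent 2. \underline{Privacy}: In a private protocol, each client message enters one sum over a cohort chosen by the server. The server receives this sum plus fresh noise from a fixed distribution on a countable group. The protocol is \emph{$(b,\delta)$-private} if each client's messages, with such noise added to each, are $(b,\delta)$-differentially private for all public coins and all adaptive choices of the server's messages. The length of the client's messages is then unrestricted. Cohorts of size one without noise give local differential privacy. Larger cohorts give distributed differential privacy, as in \cite{KLS}.

\noindent 3. \underline{Utility}: A protocol has \emph{ratio $\rho$} if its output satisfies $|S|\le r$ and $\E F(S)\ge\rho\,\OPT-1/n$ on every instance. Our lower bounds remain true with additive error $\rho^2/2000$. They do not apply to guarantees with a much larger additive term, such as the heterogeneity term of \cite{Raf}.

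\medskip
\noindent{\bf Our contributions.}
Fix a ratio $\rho<1-1/\ee$. In the first two items, $N\ge n^C$ and $r,\,n/(rb)\ge(\log N)^C$ for a constant $C=C(\rho)$.

$\bullet$ \texttt{Maximum Coverage} requires downlink $\Omega\big(\frac r{\log N}\log\frac n{rb}\big)$, with any number of rounds. This holds for uplink $b$ and for $(b,1/(8N))$-private protocols (Section~\ref{sec:lower}).

$\bullet$ A variant of the greedy algorithm attains this bound for \texttt{Facility Location} with uplink $b$. For $b=1$ it can be made locally private (Section~\ref{sec:upper}). In particular, take $N$ polynomial in $n$ and $r\le n^{0.49}$. With the $\tilde O(r)$-bit uplink of \cite{Raf}, the optimal downlink is $\Theta(r)$. This is a logarithmic factor less than the description of a solution, and no further saving is possible.

$\bullet$ For general monotone submodular clients, even this logarithmic saving is impossible. The downlink is $\Omega(r\log(n/r))$ whenever $r$ and $n/r$ exceed a constant, $N\ge n^2$, and $Nb\le(n/r)^{cr}$ for a constant $c>0$ (Section~\ref{sec:general}).

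\subsection{Related Work}

\paragraph{Federated and distributed submodular maximization.}
Later work in the model of \cite{Raf} includes the decentralized variant of Tran, Truong and Le \cite{TTL}. We know of no earlier lower bound on the downlink in this model. Lower bounds for distributed coverage \cite{MV,AK} concern a different split of the input, in which each machine holds some of the candidate sets. Dagan and Feldman \cite{DF} use distributions with matching moments to rule out one-round private or low-communication learning of linear models. We also match moments, but we allow unlimited interaction and restrict the server's messages.

\paragraph{Set disjointness and polynomials.}
Deciding whether one client is covered is the lopsided set disjointness problem, whose bounded-error trade-offs are known \cite{MNSW,AIP,Pat}. They do not settle our question, because the server only needs an average and can amplify a tiny advantage over many clients. Indeed, our protocol beats them by a factor of $\log N$. The bound $\Omega(\gamma r)$ for disjointness with advantage $\gamma$ \cite{BM} gives nothing at $\gamma=1/N$. Razborov \cite{Raz} approximates acceptance probabilities by polynomials in the size of the intersection. His method also applies to quantum protocols, so it cannot go substantially beyond $\sqrt r$. We prove a stronger approximation for classical protocols.

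Our proof uses the density-restoring partition of \cite{GPW} and a level-$k$ inequality in the style of \cite{KKL}. It compares each rectangle with its mass under a distribution with more intersections, an idea found in Klauck's direct product theorem \cite{Kla}. Our protocol combines the trade-off between degree and weight for approximating OR \cite{HV} with a potential that rewards repeated coverage, as in \cite{FW}. Section~\ref{sec:general} uses the matroids of Balcan and Harvey \cite{BH}, which were applied to simultaneous auctions in \cite{DRV}.

\section{Preliminaries}

Logarithms are to base two. There are at most $4^B$ sequences of nonempty bit strings of total length at most $B$. We may assume that each party stops when its budget is exhausted. For a target ratio $\rho\in(0,1]$, put
\[
m=\lceil 40/\rho\rceil,\qquad M=\lfloor n/(mr)\rfloor,\qquad U=[r]\times[M].
\]
We identify a word $y\in[M]^r$ with the $r$-element set $\{(j,y_j):j\in[r]\}\subseteq U$.

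\medskip
\noindent{\bf Tests and hard pairs.}
Let $y$ be a random word, and let $\D^0_y,\D^1_y$ be distributions over client functions on $U$. In a \emph{test}, Alice holds $y$ and Bob holds a function $f$. They conduct one conversation as server and client, within the given limits, and then Alice accepts or rejects. In the private case, Bob adds the noise to his messages. We call the pair of distributions \emph{hard} for these limits if the following hold.
\begin{itemize}
\item[(H1)] $\E_{f\sim\D^1_y}f(y)\ge1/2$ for every $y$.
\item[(H2)] $\E_{f\sim\D^j_y}f(S)\le 3/m^2+j|S|/r$ for every $y$, $j\in\{0,1\}$ and $|S|\le r$.
\item[(H3)] In every test, the acceptance probabilities for $f\sim\D^0_y$ and $f\sim\D^1_y$ differ by at most $1/(2N)$.
\end{itemize}

\begin{lemma}[Reduction to one client]\label{lem:reduction}
Let $N\ge n^2$, $n\ge m^4$ and $M\ge1$. If a hard pair exists, then no protocol within the limits has ratio $\rho$, even with additive error $1/m^2$. This holds already when every client function is a relabeled function from the pair.
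\end{lemma}

\noindent{\bf Balcan--Harvey matroids.}
We use the following construction from \cite{BH}. Let $\mathcal L$ be a family of $r$-subsets of $U$, and let $\theta$ and $\tau\ge2$ be positive integers. For $J\subseteq\mathcal L$, put $\varphi(J)=(\theta-r)|J|+|\bigcup J|$. Suppose that $\varphi(J)\ge0$ for $|J|<\tau$, and $\varphi(J)\ge r$ for $\tau\le|J|\le2\tau-2$. Then
\begin{equation}\label{eq:BH}
\big\{I\subseteq U:\ |I|\le r,\ \ |I\cap\textstyle\bigcup J|\le\varphi(J)\text{ for all }J\subseteq\mathcal L\text{ with }|J|<\tau\big\}
\end{equation}
is the family of independent sets of a matroid.

\section{Lower Bound for Maximum Coverage}\label{sec:lower}

We build two populations. In one of them, the set $y$ covers a constant fraction of the clients. In the other, no feasible set covers more than a tiny fraction. A server that knows $y$ will be unable to tell them apart without describing much of $y$ to some client.

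\medskip
\noindent{\bf Planted intersections.}
Put
\[
p=\frac1{m^2r},\qquad D=\lceil\log(48N)\rceil,\qquad \Lambda=m^2D^2.
\]
For $0\le\lambda\le r(1-p)$, define a distribution $\nu_\lambda$ on pairs $(y,a)$ as follows. The word $y$ is uniform. The set $a\subseteq U$ contains each element independently, with probability $p+\lambda/r$ for elements of $y$ and $p$ for the others. The client's function is $\one[S\cap a\ne\emptyset]$.

The two populations will draw $\lambda$ from the following distributions. Their rare large values of $\lambda$ cancel the difference between $0$ and $1$ in all low moments.

\begin{lemma}[Matching moments]\label{lem:moments}
There are probability distributions $\xi_0,\xi_1$ on $[0,\Lambda]$ with the same moments of all orders below $D$, such that $\xi_j(\{j\})\ge1-1/m^2$ for $j=0,1$.
\end{lemma}

It remains to show that a test sees only the low moments of $\lambda$. The next lemma limits what Bob's messages say about elements that Alice has not pointed to. We write $a_e=\one[e\in a]$.

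\begin{lemma}[Level-$k$ inequality]\label{lem:level}
Let $a$ consist of at most $\mu/p$ independent Bernoulli variables of mean $p\le1/2$. Let $\ell\le\mu$ be a positive even integer. If $0\le q(a)\le\ee^\ell$ and $\E q=1$, then for all $k\ge1$,
\[
\sum_{|J|=k}\Big|\E\Big[q(a)\prod_{e\in J}(a_e-p)\Big]\Big|\le \ee^2\big(\ee\sqrt{\ell\mu}\big)^k .
\]
\end{lemma}

Interaction creates a further difficulty. Bob can steer Alice toward a common element, and the probability of a transcript that exhibits common elements is very sensitive to $\lambda$. We do not try to track how often this happens. Instead, we regard the probability of each transcript as a polynomial in $\lambda$. After refining the transcripts and discarding a few, we bound each of these polynomials on the complex disc $|\lambda|\le8\Lambda$ by a multiple of its value at the real point $8\Lambda$. These values sum to at most one. Cauchy's estimate then gives the following.

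\begin{lemma}[Tests have low degree]\label{lem:degree}
There are absolute constants $c,C>0$ with the following property. Suppose that $b\ge1$ and
\begin{equation}\label{eq:regime}
N\ge n^2,\qquad \min\Big\{r,\frac n{rb}\Big\}\ge\Big(\frac{\log N}{\rho}\Big)^C,\qquad B\le \frac{c\rho^2r}{\log N}\log\frac n{rb}.
\end{equation}
Consider a test with downlink $B$ that has uplink $b$ or is $(b,1/(8N))$-private. Its acceptance probability under $\nu_\lambda$ is within $1/(4N)$ of a polynomial of degree less than $D$, uniformly over $\lambda\in[0,\Lambda]$.
\end{lemma}

Together with Lemma~\ref{lem:reduction}, these lemmas give our main lower bound.

\begin{theorem}\label{thm:lower}
Let $\rho\in(0,1]$ and $b\ge1$, and suppose that \eqref{eq:regime} holds. Then no protocol for \texttt{Maximum Coverage} with downlink $B$ and uplink $b$ has ratio $\rho$. The same is true for $(b,1/(8N))$-private protocols with downlink $B$ and any uplink. The number of rounds is unrestricted.
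\end{theorem}

\section{Federated Block Greedy}\label{sec:upper}

We now show that the factor $1/\log N$ in Theorem~\ref{thm:lower} is real. The server divides its solution into blocks and shows each client only a few of them.

\medskip
\noindent{\bf Algorithm description.}
Fix $\varepsilon\in(0,1/10)$. Let $d$ be the largest odd integer at most $(\ln N)/100$, and put
\[
k=\lfloor\varepsilon d^2\rfloor,\qquad u=\lfloor(1-\varepsilon)r/k\rfloor,\qquad h=n/(\varepsilon^2r).
\]
A sampled client draws a uniform threshold in $[0,1]$ and forms the set $A$ of elements whose score exceeds it. Then $F(S)=\Pr[A\cap S\ne\emptyset]$. If $|A|>h$, the client is \emph{heavy} and replaces $A$ by the empty set. Heavy clients are covered at the end by random elements.

The server fills $k$ blocks $S_1,\dots,S_k$ in order, with $u$ greedy steps for each. While it fills $S_j$, let $z(A)$ be the number of earlier blocks that meet $A$. The usual greedy step would weight a client by $\one[z(A)=0]$. We use a polynomial weight instead, and score an element by
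\begin{equation}\label{eq:gain}
\Delta(e)=\E\big[\one[e\in A]\,\one[A\cap S_j=\emptyset]\,g(z(A))\big],\qquad
g(z)=\prod_{i=1}^{(d-1)/2}\Big(1-\frac{z}{k\sin^2(\pi i/d)}\Big)^4 .
\end{equation}

\begin{lemma}[Unbiased estimates from few blocks]\label{lem:estimate}
Let $k\ge1$. The polynomial $g$ is nonnegative, $g(0)=1$, and $\sum_{z=1}^kg(z)\le\varepsilon$. Moreover, $\Delta(e)$ has an unbiased estimator $Y$ with $|Y|\le\ee^{4d}$ that depends only on whether $e\in A$, and on which of at most $2d$ blocks meet $A$. These blocks are chosen independently of $A$.
\end{lemma}

Thus a client sees an $O(1/(\varepsilon d))$ fraction of the solution, and the variance grows by a small power of $N$. A larger uplink shortens the description of each block: the server sends hash values, and the client returns its elements that match them.

\begin{algorithm}[t]
\caption{Federated Block Greedy}\label{alg:block}
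\begin{algorithmic}[1]
\STATE $S_1,\dots,S_k\gets\emptyset$
\FOR{$j=1$ to $k$}
\FOR{$u$ steps}
\STATE For each $e\in E$, sample fresh clients and average their estimates $Y$ of $\Delta(e)$.
\STATE Add an element with the largest average to $S_j$.
\ENDFOR
\ENDFOR
\STATE Let $Z$ consist of $\lfloor\varepsilon r\rfloor$ independent uniform elements of $E$.
\STATE {\bfseries Output:} $S_1\cup\dots\cup S_k\cup Z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there is a constant $C$ such that the following holds when $N\ge n^C$ and $r\ge(\log N)^C$. For every integer $b\ge1$, \texttt{Facility Location} has a protocol with ratio $1-1/\ee-\varepsilon$, uplink $b$, and downlink at most
\[
\frac{Cr}{\log N}\log\Big(\frac n{rb}+\log N\Big).
\]
Each client takes part in at most one exchange. For $b=1$, the protocol is also $(1,0)$-private. If $b\ge C(n/r)\log n$, the same ratio is achievable with downlink zero.
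\end{theorem}

\begin{corollary}\label{cor:tight}
Fix $\rho\in(0,1-1/\ee)$. There is a constant $C$ such that, for $N\ge n^C$, ratio $\rho$ for \texttt{Maximum Coverage} or \texttt{Facility Location} has the following cost.
\begin{enumerate}
\item If $r,\,n/(rb)\ge(\log N)^C$, the least downlink with uplink $b\ge1$ is $\Theta\big(\frac r{\log N}\log\frac n{rb}\big)$.
\item If $N\le n^{O(1)}$, the least value of $B+b$ is $\min\{r,n/r\}$ up to factors polylogarithmic in $n$.
\end{enumerate}
\end{corollary}

\section{General Submodular Clients}\label{sec:general}

For arbitrary clients, the server can simulate the greedy algorithm directly. It sends $S$ and $e$ to each sampled client, who returns a random bit of mean $f_i(e\mid S)$. When $N\ge n^C$ for a large constant $C$, Hoeffding's inequality and the standard greedy analysis \cite{NWF} give ratio $1-1/\ee$. The uplink is one bit and the downlink is $O(r\log(2n/r))$. In contrast with coverage, neither a large population nor long uploads improve on this.

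\begin{theorem}\label{thm:general}
For every $\rho\in(0,1]$ there are constants $c,C>0$ with the following property. Suppose that $r,\,n/r\ge C$, $N\ge n^2$, $b\ge1$ and $Nb\le(n/r)^{cr}$. Then every protocol with ratio $\rho$ and uplink $b$ has downlink greater than $c\,r\log(n/r)$. This holds even if every $f_i$ is a matroid rank function divided by $r$.
\end{theorem}

\section{Conclusions and Future Work}

In the parameter ranges above, we have determined the downlink needed for a constant approximation up to constant factors. For coverage and facility location, the population size enters only through its logarithm. For general clients, the greedy broadcast is already optimal. Our bounds do not match when $r$ or $n/(rb)$ is below a fixed power of $\log N$, and we have not determined the dependence on $\rho$. Our protocol also needs a large polynomial number of clients. It would be useful to find the smallest population for which the saving is possible.

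\appendix

\section{Proof of the Reduction (Lemma~\ref{lem:reduction})}

Place $m$ disjoint copies $U_1,\dots,U_m$ of $U$ inside $E$. The remaining elements have no value. Split the clients into $m$ groups, each of size between $N/(2m)$ and $2N/m$. Draw $y$ and an independent uniform $w\in[m]$. The clients of group $j$ independently draw functions on $U_j$, from $\D^1_y$ if $j=w$ and from $\D^0_y$ otherwise.

Let $\bar F$ be the mean of $F$ given $(y,w)$. By (H1), $\E\,\OPT\ge1/(4m)$. By (H2), every feasible $S$ satisfies
\[
\bar F(S)\le\frac3{m^2}+\frac2m\cdot\frac{|S\cap U_w|}{r}.
\]
Hoeffding's bound on the maximum of $2^n$ averages gives $\E\max_S(F(S)-\bar F(S))\le\sqrt{n/N}\le1/m^2$.

Now let $S$ be the output of a protocol. If all groups drew from $\D^0_y$, then $S$ would be independent of $w$, and $\E|S\cap U_w|/r\le1/m$. Fix $w$, and switch the clients of group $w$ to $\D^1_y$ one at a time. Each switch defines a test. Bob is the switched client. Alice uses $y$ to generate all the other clients, simulates them and the server, and accepts with probability $|S\cap U_w|/r$. In the private case, she obtains any sum involving Bob by adding the other messages to his noisy message.

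By (H3), each of the at most $2N/m$ switches changes the acceptance probability by at most $1/(2N)$. So in the actual instance $\E|S\cap U_w|/r\le2/m$, and
\[
\E F(S)\le\frac8{m^2}\le\rho\,\E\,\OPT-\frac2{m^2}.
\]
Some fixed instance therefore violates the guarantee with additive error $1/m^2$. Note that $1/m^2\ge\max\{1/n,\rho^2/2000\}$. \qed

\section{Proof of the Lower Bound for Coverage (Theorem~\ref{thm:lower})}

\subsection{Matching the Moments}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Markov's inequality for polynomials states that a polynomial $P$ of degree less than $D$ satisfies $\max|P'|\le(2D^2/\Lambda)\max|P|$ on $[0,\Lambda]$. Hence the functional $P\mapsto P(1)-P(0)$ has norm at most $2/m^2$. By the Hahn--Banach and Riesz theorems, it is represented on these polynomials by a signed measure $\sigma$ on $[0,\Lambda]$ of total variation at most $2/m^2$.

Taking $P=1$ shows that the positive and negative parts $\sigma^+,\sigma^-$ have the same mass $t\le1/m^2$. Writing $\delta_x$ for the point mass at $x$, put
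\[
\xi_0=\frac{\delta_0+\sigma^+}{1+t},\qquad \xi_1=\frac{\delta_1+\sigma^-}{1+t}.
\]
Then $\int P\,d\xi_1-\int P\,d\xi_0=(P(1)-P(0)-\int P\,d\sigma)/(1+t)=0$.
\end{proof}

\subsection{Bounding the Level-$k$ Coefficients}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Let $x_e=a_e-p$. The sum in question equals $\E[qP]$, where $P=\sum_{|J|=k}\pm\prod_{e\in J}x_e$ for suitable signs. Since $\E q=1$ and $q\le\ee^\ell$, we have $\|q\|_{\ell/(\ell-1)}\le\ee$. By H\"older's inequality, $\E[qP]\le\ee\|P\|_\ell$.

Since $p\le1/2$, every moment of $x_e$ is nonnegative. So every monomial in the $x_e$ has nonnegative expectation. Put $X=\sum_ex_e$. Each coefficient of $P$ is at most the corresponding coefficient of $X^k/k!$ in absolute value, and therefore $\E P^\ell\le\E X^{k\ell}/(k!)^\ell$.

Take $t=\sqrt{\ell/\mu}\le1$. Then $\E\ee^{tX}\le\exp(\mu(\ee^t-1-t))\le\ee^\ell$. All moments of $X$ are nonnegative, so $\E X^{k\ell}\le(k\ell)!\,t^{-k\ell}\ee^\ell$. It follows that
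\[
\|P\|_\ell\le\frac{\ee\,(k\ell/t)^k}{k!}\le\ee\,(\ee\ell/t)^k=\ee\big(\ee\sqrt{\ell\mu}\big)^k.\qedhere
\]
\end{proof}

\subsection{Bounding the Degree of a Test}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
We first fix the parameters:
\[
s=8\Lambda,\quad K=\Big(\frac n{rb}\Big)^{1/4},\quad \kappa=\frac{rD}{6s},\quad \Gamma=2m^2\Lambda^2+2D,\quad \mu=p|U|=\frac M{m^2}.
\]
Let $\ell$ be the least even integer that is at least $3b+\Gamma$. For large $C$ and small $c$, condition \eqref{eq:regime} implies
\begin{equation}\label{eq:params}
s\le\frac r4,\qquad \kappa\ln K\ge2B+1+\Gamma,\qquad 2\ee sK\sqrt{\ell/\mu}\le\frac1{16}.
\end{equation}
Indeed, $m,D,s,\Gamma$ are bounded by fixed powers of $\rho^{-1}\log N$, which gives the first inequality. We have $\kappa=r/(48m^2D)\ge2(1+\Gamma)$, $\ln K\ge1$ and $2B\le\frac12\kappa\ln K$, which give the second. Finally, $\mu\ge bK^4/(2m^3)$ and $\ell\le b(\Gamma+5)$. So $K\sqrt{\ell/\mu}\le\sqrt{2m^3(\Gamma+5)}/K$, which gives the third.

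\medskip
\noindent{\bf Step 1: Transcripts.}
By averaging, we may fix Alice's coins and the public coins. Include Alice's decision in the transcript $\pi$. Then
\[
\Pr[\pi\mid y,a]=\one[y\in G_\pi]\,q_\pi(a)
\]
for a set $G_\pi\subseteq[M]^r$ and a function $q_\pi\ge0$. Discard the transcripts that never occur. For each sequence of messages from Alice, the probabilities of Bob's responses sum to at most one. Hence
\begin{equation}\label{eq:down}
\sum_\pi q_\pi(a)\le2\cdot4^B\le\ee^{2B+1}\qquad\text{for all }a.
\end{equation}
There are also numbers $q^*_\pi\ge0$ such that, for all $y$ and $a$,
\begin{equation}\label{eq:up}
\sum_{\pi:\,y\in G_\pi}q^*_\pi\le\ee^{3b},\qquad \sum_{\pi:\,y\in G_\pi}\big(q_\pi(a)-q^*_\pi\big)_+\le\frac1{8N}.
\end{equation}
For uplink $b$, take $q_\pi^*=1$. Given $y$, the transcript is determined by Bob's messages, for which there are at most $2\cdot4^b$ possibilities. For a private test, take $q^*_\pi=\ee^bq_\pi(\emptyset)$. The second inequality is then the definition of differential privacy.

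Replace each $q_\pi$ by $\min\{q_\pi,q_\pi^*\}$. This changes the acceptance probability by at most $1/(8N)$. It preserves \eqref{eq:down}, and the total mass of the transcripts on any input is now at most one.

\medskip
\noindent{\bf Step 2: Cells.}
We partition each $G_\pi$ into pieces. While the remaining set $G'$ is nonempty, choose an inclusion-maximal $T\subseteq U$ with
\[
\Pr_{y\in G'}[T\subseteq y]\ge(K/M)^{|T|}.
\]
Such a set exists because the empty set qualifies. Remove the piece $G=\{y\in G':T\subseteq y\}$. Maximality gives
\begin{equation}\label{eq:spread}
\Pr_{y\in G}[J\subseteq y]\le(K/M)^{|J|}\qquad\text{for all }J\subseteq U\setminus T.
\end{equation}
At most an $M^{-|T|}$ fraction of all words contain $T$, so $G'$ has uniform measure at most $K^{-|T|}$. Apply this to the first piece with $|T|>\kappa$. All such pieces lie in the set remaining at that time, so their total measure is at most $K^{-\kappa}$.

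A \emph{cell} $Q$ consists of a transcript $\pi$, a piece $G$ of $G_\pi$ with its set $T$, and a subset $\sigma\subseteq T$. Its weight on an input is
\[
w_Q(y,a)=\one[y\in G]\,\one[a\cap T=\sigma]\,q_\pi(a).
\]
These weights sum to at most one on every input. Let $\E_0$ denote expectation under $\nu_0$, where $y$ and $a$ are independent. The density of $\nu_\lambda$ with respect to $\nu_0$ is
\[
L_\lambda(y,a)=\prod_{e\in y}\Big(1+\frac\lambda r\cdot\frac{a_e-p}{p(1-p)}\Big).
\]
For every complex $\lambda$, define $\nu_\lambda(Q)=\E_0[L_\lambda w_Q]$.

Call $Q$ \emph{bad} if $|T|>\kappa$, or if $\E_0[q_\pi\mid a\cap T=\sigma]\le\ee^{-\ell}q^*_\pi$. Otherwise call it \emph{good}. By \eqref{eq:down} and \eqref{eq:params}, bad cells of the first kind have total $\nu_0$-mass at most $K^{-\kappa}\ee^{2B+1}\le\ee^{-\Gamma}$. By \eqref{eq:up}, those of the second kind have total mass at most
\[
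\ee^{-\ell}\,\E_y\sum_{\pi:\,y\in G_\pi}q^*_\pi\le\ee^{3b-\ell}\le\ee^{-\Gamma}.
\]
For $\lambda\in[0,\Lambda]$ we have $\E_0L_\lambda^2=(1+\lambda^2/(r^2p(1-p)))^r\le\exp(2m^2\Lambda^2)$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:bad}
\sum_{Q\text{ bad}}\nu_\lambda(Q)\le\sqrt{2\exp(2m^2\Lambda^2-\Gamma)}\le2\cdot2^{-D}.
\end{equation}

\medskip
\noindent{\bf Step 3: One good cell.}
Let $Q$ be good. Let $q$ be the restriction of $q_\pi$ to $a\cap T=\sigma$, viewed as a function of the coordinates outside $T$ and normalized to have mean one. Then $q\le\ee^\ell$. Separating the factors of $L_\lambda$ that belong to $T$, we obtain
\begin{equation}\label{eq:factor}
\nu_\lambda(Q)=\nu_0(Q)\Big(1+\frac\lambda{rp}\Big)^{|\sigma|}\Big(1-\frac\lambda{r(1-p)}\Big)^{|T|-|\sigma|}\Phi(\lambda),
\end{equation}
where
\[
\Phi(\lambda)=\sum_{J\subseteq U\setminus T}\Big(\frac{\lambda}{rp(1-p)}\Big)^{|J|}\Pr_{y\in G}[J\subseteq y]\ \E_0\Big[q\prod_{e\in J}(a_e-p)\Big].
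\]
The empty set contributes $1$. We have $rpM=\mu$, and $\ell\le\mu$ by \eqref{eq:params}. So \eqref{eq:spread} and Lemma~\ref{lem:level} give, for $|\lambda|\le s$,
\[
|\Phi(\lambda)-1|\le\ee^2\sum_{k\ge1}\big(2\ee sK\sqrt{\ell/\mu}\big)^k\le\frac{\ee^2}{15}<\frac12.
\]
In particular, $|\Phi(\lambda)|\le3\Phi(s)$.

We now compare \eqref{eq:factor} at $\lambda$ and at $s$. For the elements of $\sigma$, we use $|1+\lambda/(rp)|\le1+s/(rp)$. Each other element of $T$ costs a factor of at most $(1+2s/r)/(1-2s/r)\le\ee^{6s/r}$, since $s\le r/4$. As $|T|\le\kappa$, we conclude that
\begin{equation}\label{eq:disc}
|\nu_\lambda(Q)|\le3\ee^{6s\kappa/r}\,\nu_s(Q)=3\ee^D\nu_s(Q)\qquad\text{for all complex }|\lambda|\le s.
\end{equation}

\medskip
\noindent{\bf Step 4: Summing over the cells.}
Let $H(\lambda)$ be the sum of $\nu_\lambda(Q)$ over the good accepting cells. It is a polynomial with real coefficients. Since $\nu_s$ is a probability distribution, \eqref{eq:disc} gives $|H(\lambda)|\le3\ee^D$ for $|\lambda|\le s$. By Cauchy's estimate, the coefficient of $\lambda^k$ is at most $3\ee^Ds^{-k}$ in absolute value. On $[0,\Lambda]$, the terms of degree at least $D$ therefore contribute at most
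\[
3\ee^D\sum_{k\ge D}8^{-k}\le4\cdot2^{-D}.
\]
Add the error \eqref{eq:bad} and the error from Step 1. The acceptance probability differs from the part of $H$ of degree less than $D$ by at most $6\cdot2^{-D}+1/(8N)\le1/(4N)$.
\end{proof}

\subsection{Putting Everything Together: Proof of Theorem~\ref{thm:lower}}

To sample from $\D^j_y$, draw $\lambda\sim\xi_j$, and then draw $a$ from $\nu_\lambda$ conditioned on $y$. Under $\D^1_y$, the set $y$ meets $a$ with probability at least $(1-1/m^2)(1-1/\ee)\ge1/2$. This is (H1). Under $\D^j_y$, a feasible set $S$ meets $a$ with probability at most
\[
\frac1{m^2}+|S|\Big(p+\frac jr\Big)\le\frac2{m^2}+\frac{j|S|}r.
\]
This gives (H2). The polynomial of Lemma~\ref{lem:degree} has the same mean under $\xi_0$ and $\xi_1$, which gives (H3). For large $C$, condition \eqref{eq:regime} implies $n\ge m^4$ and $M\ge1$, so Lemma~\ref{lem:reduction} applies. \qed

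\section{Proof of the Upper Bound (Theorem~\ref{thm:upper})}

\subsection{Bounding the Estimator}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
For odd $d$, the function $\sin(dx)/(d\sin x)$ is a polynomial of degree $(d-1)/2$ in $\sin^2x$. It equals $1$ at zero, and its roots are $\sin^2(\pi i/d)$ for $1\le i\le(d-1)/2$. Hence
\[
g(k\sin^2x)=\Big(\frac{\sin(dx)}{d\sin x}\Big)^4.
\]
For $1\le z\le k$, this gives $g(z)\le k^2/(d^4z^2)\le\varepsilon^2/z^2$. The sum of these bounds is at most $2\varepsilon^2\le\varepsilon$.

The product in \eqref{eq:gain} has $2(d-1)$ linear factors. For each factor, choose an independent uniform index in $[k]$. Let $X$ indicate that this index is less than $j$ and that its block meets $A$. Given $A$, the mean of $X$ is $z(A)/k$. Replace the factor by $1-X/\sin^2(\pi i/d)$. Let $Y$ be the resulting product, multiplied by $\one[e\in A]\,\one[A\cap S_j=\emptyset]$. By independence, $\E Y=\Delta(e)$. Since $\sin(\pi i/d)\ge2i/d$,
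\[
|Y|\le\prod_{i=1}^{(d-1)/2}\Big(\frac d{2i}\Big)^8\le(\ee^{d/2})^8=\ee^{4d}.\qedhere
\]
\end{proof}

\subsection{Putting Everything Together: Proof of Theorem~\ref{thm:upper}}

We may assume $\varepsilon<1/10$. We obtain ratio $1-1/\ee-3\varepsilon$, which suffices after rescaling. Implicit constants may depend on $\varepsilon$. For large $C$, we have $k=\Theta(d^2)$, $u=\Theta(r/d^2)$ and $ku\ge(1-2\varepsilon)r$.

\medskip
\noindent{\bf Approximation.}
Let $G(S)=\Pr[A\cap S\ne\emptyset]$ after heavy sets have been emptied, and let $\OPT_G$ be its maximum over feasible sets. Suppose that every estimate of $\Delta(e)$ has error at most $\gamma=1/(8rn)$. Let $S$ be the union of the current blocks, and define
\[
\Psi=\E\big[\phi(\text{number of current blocks that meet }A)\big],\qquad \phi(z)=\sum_{i=0}^{z-1}g(i).
\]
By Lemma~\ref{lem:estimate}, $G(S)\le\Psi\le(1+\varepsilon)G(S)$. Adding $e$ to $S_j$ increases $\Psi$ by exactly $\Delta(e)$. Also $\Delta(e)\ge G(e\mid S)$, because $g\ge0$ and $g(0)=1$. By submodularity of $G$, each step increases $\Psi$ by at least
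\[
\frac{\OPT_G-G(S)}r-2\gamma\ge\frac{\OPT_G-\Psi}r-2\gamma.
\]
After $ku$ steps, $\Psi\ge(1-\ee^{-(1-2\varepsilon)})\OPT_G-2r\gamma$. Therefore
\[
G(S)\ge(1-1/\ee-3\varepsilon)\OPT_G-1/(4n).
\]
The set $Z$ misses the original set of a heavy client with probability at most $\ee^{-1/(2\varepsilon)}\le\varepsilon$. So $\E_ZF(S\cup Z)\ge G(S)+(1-\varepsilon)\Pr[\text{heavy}]$, while $\OPT\le\OPT_G+\Pr[\text{heavy}]$. This proves the ratio with additive error $1/(4n)$. We allow three failure events below, each of probability at most $1/(4n)$.

\medskip
\noindent{\bf Sampling.}
Both implementations below use samples bounded by $3\ee^{4d}$. By Hoeffding's inequality, $O(\ee^{8d}\gamma^{-2}\log n)$ samples for each of the at most $rn$ estimates make all of them accurate, except with probability $1/(4n)$. The total number of samples is $O(N^{0.08}n^6\log n)\le N^{1/4}$. The server draws clients uniformly with replacement, and aborts rather than contact one twice. It aborts with probability at most $N^{-1/2}\le1/(4n)$.

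\medskip
\noindent{\bf Short uplink.}
Suppose $b<(\log N)^4$. The server sends $e$ and the at most $2d$ blocks explicitly. The client computes $Y$ and returns a random sign of mean $Y/(3\ee^{4d})$. Each sign has probability between $1/3$ and $2/3$, so the reply is $(1,0)$-private. The downlink is
\[
O\big(du\log(\ee n/u)+d\log n\big)=O\Big(\frac rd\log\frac{nd}r\Big).
\]
This is within the claimed bound, since $\log(nd/r)\le\log(n/(rb))+O(\log\log N)$.

\medskip
\noindent{\bf Long uplink.}
Suppose $b\ge(\log N)^4$. Put $t=\lfloor b/(8d\log n)\rfloor\ge\log N$ and $\theta=\min\{1,t/(6h)\}$. For each required block $R$, use a fresh public random function $\eta:E\to[\lceil u/\theta\rceil]$. The server sends the set $\eta(R)$, which takes $O(u\log(2/\theta)+\log n)$ bits. The client returns the list $\{e'\in A:\eta(e')\in\eta(R)\}$ if it has at most $t$ elements, and an overflow symbol otherwise. The server also sends $e$, and the client reports whether $e\in A$. The reply fits in $b$ bits.

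From a list, the server determines whether $A$ meets $R$. It interprets an overflow as an intersection, which is wrong only if $A\cap R=\emptyset$. In that case, given the values of $\eta$ on $R$, the at most $h$ elements of $A$ enter the list independently with probability at most $\theta$. Since $t\ge6\theta h$, the Chernoff bound makes the probability of overflow at most $2^{-t}\le1/N$. There are at most $2dN^{1/4}$ lists. Except with probability $1/(4n)$, the server therefore computes every $Y$ correctly. The downlink is $O((r/d)\log(2/\theta))$, and $1/\theta=O(1+\frac n{rb}\log^2N)$, as required.

\medskip
\noindent{\bf No downlink.}
Every client opens with its set $A$, which takes $O(h\log n)$ bits. The empirical coverage function differs from $G$ by $O(\sqrt{n/N})$ in expectation, uniformly over all sets. The server runs the ordinary greedy algorithm on it for $r-\lfloor\varepsilon r\rfloor$ steps, and adds $Z$. The approximation argument above applies with $\Psi$ replaced by the empirical coverage. \qed

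\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The first statement combines Theorems~\ref{thm:lower} and~\ref{thm:upper}. For the upper bound in the second, use the greedy protocol of Section~\ref{sec:general} if $r\le\sqrt n$, and the protocol without downlink otherwise. For the lower bound, suppose that $1\le B+b\le\min\{r,n/r\}/(\log n)^{C'}$ for a sufficiently large constant $C'$. Then \eqref{eq:regime} holds with $\max\{1,b\}$ in place of $b$, contradicting Theorem~\ref{thm:lower}.
\end{proof}

\section{Proof for General Submodular Clients (Theorem~\ref{thm:general})}

We construct a hard pair. Take $C$ large enough that $r\ge m^4$ and $M\ge\sqrt{n/r}$.

\medskip
\noindent{\bf The matroids.}
Put $\zeta=r/(4m^4)$. At most $2^rM^{r-\zeta}$ words agree with a given word in more than $\zeta$ positions. A greedy choice therefore gives a code $\mathcal C\subseteq[M]^r$ of size at least $M^\zeta2^{-r}$ whose words have pairwise intersections at most $\zeta$.

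For $\mathcal L\subseteq\mathcal C$, apply \eqref{eq:BH} with $\theta=\lceil r/m^2\rceil$ and $\tau=2m^2$. Its hypotheses hold because, for $|J|\le4m^2$,
\[
\varphi(J)\ge\theta|J|-\zeta|J|^2/2\ge\frac{r|J|}{2m^2}.
\]
Let $\mathrm{rk}_{\mathcal L}$ be the rank function. A codeword in $\mathcal L$ has rank at most $\theta\le2r/m^2$. A codeword outside $\mathcal L$ meets $\bigcup J$ in at most $\zeta|J|\le\varphi(J)$ elements whenever $|J|<\tau$, so it has rank $r$.

\medskip
\noindent{\bf The pair.}
Let $y$ be uniform in $\mathcal C$. A client draws a set $W\supseteq y$ that contains each other element of $U$ independently with probability $1/m^2$. It also draws a uniform $\mathcal L\subseteq\mathcal C$, conditioned on $y\in\mathcal L$ for $\D^0_y$ and on $y\notin\mathcal L$ for $\D^1_y$. Its function is
\[
f(S)=\mathrm{rk}_{\mathcal L}(S\cap W)/r.
\]
Under $\D^1_y$ we have $f(y)=1$ and $f(S)\le|S|/r$. Under $\D^0_y$, every feasible $S$ satisfies
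\[
\E f(S)\le\frac{\theta+\E|(S\cap W)\setminus y|}r\le\frac3{m^2}.
\]
This proves (H1) and (H2).

\medskip
\noindent{\bf Tests.}
Reveal $W$ to Alice. Given $W$, the word $y$ is uniform in the set $\mathcal C_W$ of codewords contained in $W$. Relative to a random set of density $1/m^2$, the distribution of $W$ has density $m^{2r}|\mathcal C_W|/|\mathcal C|$. With $V=96N^2b4^B$, it follows that
\begin{equation}\label{eq:few}
\Pr\big[|\mathcal C_W|<V\big]\le\frac{Vm^{2r}}{|\mathcal C|}\le\frac{96N^2b4^B(2m^2)^r}{M^\zeta}.
\end{equation}
Take $c=1/(80m^4)$, and suppose that $B\le cr\log(n/r)$. Then $N^3b4^B\le(n/r)^{r/(16m^4)}$. For large $C$, we also have $384(2m^2)^r\le(n/r)^{r/(16m^4)}$. Since $M^\zeta\ge(n/r)^{r/(8m^4)}$, the right side of \eqref{eq:few} is at most $1/(4N)$.

Fix all coins, and fix a set $W$ with $|\mathcal C_W|\ge V$. Let $\Xi$ be the table of Bob's messages in response to each of the at most $4^B$ sequences of messages from Alice. It is a function of $\mathcal L$ with entropy at most $3b4^B$, and Alice's decision is determined by $y$ and $\Xi$. For uniform $\mathcal L$, the bits $\one[y'\in\mathcal L]$ are independent. Hence
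\[
\sum_{y'\in\mathcal C_W}I\big(\one[y'\in\mathcal L];\Xi\big)\le3b4^B.
\]
By Pinsker's inequality, the two distributions of $\Xi$ obtained by conditioning on one such bit have total variation distance at most $\sqrt{2I}$, where $I$ is the corresponding mutual information. By concavity, the average distance over $y\in\mathcal C_W$ is at most $\sqrt{6b4^B/V}=1/(4N)$. Adding \eqref{eq:few} proves (H3), and Lemma~\ref{lem:reduction} completes the proof. \qed

\end{document}
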